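# From Personalized Message Frequency to Monotone Stochastic Probing: Near-Optimal Contextual Learning with Regression and a Black-Box Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing how often to message a user, and what to send, is a stochastic probing problem. In such a problem, a plan adaptively draws at most $H$ independent samples from $K$ distributions and earns a reward in $[0,1]$ determined by what it observes. We let the distributions depend on the user's features through an unknown member of an arbitrary finite class $\mathcal F$.

Suppose that, for known distributions, some solver attains a benchmark that is monotone under stochastic dominance, such as a fixed fraction of a monotone optimum. For $T$ i.i.d. users whose feedback arrives within $\tau$ rounds, we attain the same benchmark with regret
$$O\Big(\big(\sqrt{KT\log|\mathcal F|}+K\tau\big)\log^2(2HT)\Big).$$
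The algorithm uses only that solver, maximum likelihood regression and simulation. In the worst case over such problems, the bound (capped at $T$) is optimal up to logarithmic factors when $H$ and $\log_2|\mathcal F|$ are at least $K$.

Cascading bandits with $N$ messages, $M\le N$ frequencies and unequal rewards are a special case with $K=N+M$. The method also covers adversarial features without delay, and contextual Markov decision processes.

## 1 Introduction

A platform that sends more messages gets more chances of a click, but also drives more users away. Wang, Cao, Zhang and Qi [1] model this trade-off as a cascading bandit in which abandonment depends on frequency and responses are delayed. For identical users, they give the regret bound $O((N+M^2)\sqrt{T\log T}+N\tau_{\max})$, where $\tau_{\max}$ bounds the response time. To personalize, they use a parametric model with one coefficient vector for attraction and one for abandonment at each frequency.

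In practice, a platform already has a supervised learner that predicts responses and an optimizer that turns predictions into a plan. Both may be complicated, and the optimizer may be approximate. We ask whether these two tools, used as they are, suffice to learn at the optimal rate.

There are three obstacles:

- What is observed depends on the unknown model, and the same abandonment probability is sampled many times for one user. A step-by-step coupling loses powers of the list length.
- Regression controls error only on average over users, so it gives no confidence interval for a particular user.
- The optimizer accepts a model as input. It does not accept exploration bonuses or constraints.

**Contributions.** We overcome these obstacles for all probing problems with a monotone benchmark, as defined in Section 2.

1. For i.i.d. users and bounded delays, we reduce learning to offline regression and a black-box solver (Theorem 3.1). The number of probes enters only through a logarithm. No smoothness constant or minimum observation probability appears.
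2. For adversarial features and a finite class, the same rate holds without delay (Theorem 3.2).
3. We prove worst-case lower bounds for both terms, and show that a black-box reduction fails without monotonicity (Theorem 3.5).

The main idea is to randomize the *degree* of optimism. The algorithm enlarges its confidence budget by a factor $2^j$ with probability about $2^{-j}$. A good plan found at any level is then available to all levels. For each user, this gives a deterministic regret inequality that is linear in that user's prediction error (Lemma 5.5). An average error bound is therefore enough.

**Related work.** Cascading bandits were introduced in [2]. Their minimax rate without features is due to [3]. Combinatorial bandits with triggered arms allow approximate solvers under monotonicity and smoothness conditions [4], and have a contextual theory for linear models [5]. Agarwal, Ghuge and Nagarajan [6] give a black-box reduction for monotone stochastic optimization without features. Qin and Zhang [7] allow general function classes in semi-bandits with additive rewards, where every selected arm is observed. These two papers are the closest to ours. To our knowledge, no earlier result combines general function classes, adaptive probing and a black-box approximate solver.

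Reductions to regression are known for ordinary contextual bandits [8, 9, 10]. The general framework of [11] requires solving a minimax exploration problem. For contextual Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$, the best bounds we know are $\tilde O(H^{2.5}\sqrt{SAT\log|\mathcal F|})$ with online regression [12] and $\tilde O(H^{4}\sqrt{SAT\log|\mathcal F|})$ with offline regression [13]. Corollary 3.4 gives $H^{1.5}$ with offline regression, when the class models the reward distribution as well as the transitions.

We borrow several tools. Replaying past decisions on the current user comes from Xu and Zeevi [10]. Shifting a distribution in the dominance order at small Hellinger cost follows [14]. Lemma 5.1 is a form of the Hellinger-process inequalities [15]. Related arguments remove polynomial horizon factors in [16]. The likelihood arguments are standard [17]. The first two lower bounds adapt [18] and [19]. We prove the versions we need.

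## 2 Problem formulation

### 2.1 Probing problems

There are $K$ *sources*, each with a finite ordered set of outcomes. The sizes of these sets do not enter our bounds. A *model* $p=(p_1,\dots,p_K)$ assigns a distribution to each source.

A *plan* $\pi$ adaptively makes at most $H$ probes. Each probe of source $i$ returns a fresh independent draw from $p_i$. The *transcript* lists the probes, their outcomes and any random seed of the plan. The reward is a known function of the plan and the transcript, with values in $[0,1]$. Its expectation is $U(\pi,p)$. The feasible plans and the reward may depend on the user's features $x$, in which case we write $U_x$.

User $t=1,\dots,T$ arrives with features $x_t$, receives a plan $\pi_t$, and responds according to an unknown model $f^*(x_t)$. Her transcript is available by the time user $t+\tau$ arrives, where $\tau\ge1$ is known. Thus $\tau=1$ means no delay. Within this bound, delays may depend on anything, including the outcomes.

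### 2.2 The solver

Write $p\preceq p'$ if $p'_i$ stochastically dominates $p_i$ for every $i$.

**Assumption 2.1.** Given any $x$ and any model $p$, a solver returns a feasible plan $\pi$ with $U_x(\pi,p)\ge\Phi_x(p)$. The benchmark satisfies $\Phi_x(p)\le\Phi_x(p')$ whenever $p\preceq p'$.

The typical case is $\Phi_x(p)=\alpha\max_\pi U_x(\pi,p)$ for an $\alpha$-approximation algorithm. The value of an individual plan need not be monotone. Examples with a monotone optimum include Pandora's box, prophet inequalities and stochastic knapsack [6], as well as influence maximization with edge-level feedback [4]. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[\Phi_{x_t}(f^*(x_t))-U_{x_t}(\pi_t,f^*(x_t))\big].$$

### 2.3 The frequency model

In the model of [1], a plan chooses $m\le M$ and an ordered list of $m$ out of $N\ge M$ messages. These are sent within a window of length $D$. The user clicks message $i$ with probability $v_i(x)$, which ends the interaction with a known reward $R_i(x)\in[0,1]$. After a non-click, she stays with probability $q(m,x)$. Clicks, non-clicks and abandonment are observed within time $\tau_{\max}$.

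This is a probing problem with one Bernoulli source per message and one per frequency:
$$K=N+M,\qquad H=2M,\qquad \tau=D+\tau_{\max}+1.$$

## 3 Online learning

### 3.1 Algorithms

Let $L=\lceil\log_2(2HT)\rceil$ and $\mathcal B=\{1,\frac12,\dots,2^{-L}\}$. For *levels* $j=0,\dots,L$, let $\lambda_j$ be probabilities proportional to $2^{-j}$. Then $2^{-j-1}\le\lambda_j\le2^{-j}$.

The *lift* of a distribution with radius $b$ replaces each upper tail probability $u=P(Y\ge y)$ by
$$\varphi_b(u)=\min\Big\{1,\ u+2b+2\sqrt{2b\min(u,1-u)}\Big\}.$$

Let $n_i$ be the number of probes of source $i$ in a transcript. Define the *exposure*
$$g_i(\pi,p,b)=\mathbb E^\pi_p\min\{1,b\,n_i\}.$$
Every function of a plan is extended to distributions over plans by averaging. For such distributions $\rho_1,\rho_2,\dots$, put
$$G_{t,i}(p,b)=\sum_{s\le t-\tau}g_i(\rho_s,p,b).$$

**Algorithm 1 (replay for one user).** The inputs are features $x$, models $\hat p_1,\dots,\hat p_t$, the delay $\tau$ and a parameter $\beta\ge1$. For $s=1,\dots,t$:

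1. For each level $j$ and source $i$, let $b^j_{s,i}$ be the smallest $b\in\mathcal B$ with $G_{s,i}(\hat p_s,b)>5\cdot2^j\beta$. If there is none, let $b^j_{s,i}=1$.
2. For each $j$, lift the coordinates of $\hat p_s$ with these radii to obtain $\bar p^j_s$. Call the solver on $\bar p^j_s$ to obtain a plan $\sigma^j_s$.
3. Among all plans returned so far, at all levels, find one maximizing $U(\cdot,\hat p_s)$. Call its value $y_s$.
4. If $U(\sigma^j_s,\bar p^j_s)\ge y_s$, set $\pi^j_s=\sigma^j_s$. Otherwise let $\pi^j_s$ be the plan from step 3. Let $\rho_s$ choose $\pi^j_s$ with probability $\lambda_j$.

**Algorithm 2.** At time $t$, fit a predictor $f_t$ to the features and transcripts of users $1,\dots,t-\tau$. Run Algorithm 1 on $x_t$ and $f_1(x_t),\dots,f_t(x_t)$. Draw the user's plan from $\rho_t$.

The distribution $\rho_s(x)$ depends only on $x$ and $f_1,\dots,f_s$. It is exactly what Algorithm 2 would have used for user $s$ had her features been $x$. Each user requires at most $(L+1)T$ solver calls and polynomially many expectations under known models. These expectations can be simulated (Remark 5.6).

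### 3.2 Regret bounds

Let $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. Let $h^2_\pi(p,p')$ be this distance between the transcript laws of $\pi$ under $p$ and $p'$. Throughout, $C$ and $c$ denote positive absolute constants, and $|\mathcal F|\ge2$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let the features be i.i.d. Suppose that, for an independent copy $X$ of the features,*
$$\mathbb E\sum_{s\le t-\tau}h^2_{\rho_s(X)}\big(f^*(X),f_t(X)\big)\le\beta\qquad\text{for all }t\le T.\tag{1}$$
*Then Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le CL^2\big(\sqrt{KT\beta}+K\tau\big).$$
*Condition (1) holds with $\beta=1+\ln|\mathcal F|$ if each $f_t$ lies in a fixed finite class $\mathcal F$ and its log-likelihood is at least that of $f^*$ minus 2. In particular, it holds for maximum likelihood when $f^*\in\mathcal F$.*

Condition (1) concerns prediction error only on the distribution that generated the training data. The likelihood factorizes over probes, so maximum likelihood is ordinary log-loss regression.

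**Theorem 3.2.** *Let Assumption 2.1 hold, let $f^*$ belong to a known finite class $\mathcal F$, and let $\tau=1$. There is an algorithm with $\mathrm{Reg}(T)\le CL^2\sqrt{KT\ln|\mathcal F|}$, even if an adaptive adversary chooses the features.*

This algorithm maintains weights on $\mathcal F$ instead of calling offline regression.

**Corollary 3.3.** *In the frequency model with i.i.d. users and $f^*$ in a finite class $\mathcal F$, the regret against the best personalized frequency and list is*
$$O\Big(\big(\sqrt{NT\ln|\mathcal F|}+N(D+\tau_{\max}+1)\big)\log^2(2MT)\Big).$$
*Suppose instead that $v_i$ and $q(m)$ are logistic, with $d$ coefficients in total, feature vectors of norm at most 1 and coefficient vectors of norm at most $W$. Then the bound holds with $d\log(2+dWMT)$ in place of $\ln|\mathcal F|$.*

**Corollary 3.4.** *Consider contextual MDPs with horizon $H$, $S$ states, $A$ actions, a known initial state and per-step rewards in a finite subset of $[0,1]$. Suppose that contexts are i.i.d., there is no delay, and the joint laws of reward and next state are given by a member of a finite class $\mathcal F$. Then maximum likelihood regression suffices for regret $O(L^2\sqrt{H^3SAT\ln|\mathcal F|})$. No monotonicity is needed.*

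**Theorem 3.5.** *Let $K\ge2$ and let $\Phi$ be the exact optimum.*

*(a) For every $n\ge1$, there is a problem satisfying Assumption 2.1, with i.i.d. users and $|\mathcal F|=K^n$, on which every algorithm has worst-case regret at least $\min\{T,\sqrt{nKT}\}/32$. The same holds in the frequency model with $K$ messages and any $M\le K$.*

*(b) There is a problem satisfying Assumption 2.1, with no features, $H\le K$ and $|\mathcal F|\le2^K$, on which every algorithm has worst-case regret at least $c\min\{T,K\tau/\log(2\tau)\}$.*

*(c) Drop monotonicity. Suppose that an algorithm discovers plans only through an exact solver, and calls it at most $Q$ times. Then its regret is at least $\frac T2(1-Q2^{-K})$ on some problem with $|\mathcal F|=2^K$.*

Thus, when $H$ and $\log_2|\mathcal F|$ are at least $K$, the minimax regret over monotone probing problems is
$$\min\big\{T,\ \sqrt{KT\log|\mathcal F|}+K\tau\big\}$$
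up to logarithmic factors. The first term in Corollary 3.3 is likewise optimal when $|\mathcal F|\ge N$.

These are worst-case statements. Particular classes or reward structures can admit better rates [3, 5, 7]. We do not claim that the delay term is optimal for the frequency model itself.

## 4 Notations

Lemmas 5.3–5.5 concern one run of Algorithm 1 for $T$ steps. The features are fixed, and the true model $p$ and the estimates $\hat p_1,\dots,\hat p_T$ are arbitrary.

- $z^j_t=\max\{y_t,U(\sigma^j_t,\bar p^j_t)\}$: the score of $\pi^j_t$
- $E_t=\sum_{s\le t-\tau}h^2_{\rho_s}(p,\hat p_t)$: the error of estimate $t$ on earlier plans
- $\bar E_t=\frac1t\sum_{s\le t}E_s$: the average error up to step $t$
- $c_{t,i}(\pi)=\sum_{b\in\mathcal B}\dfrac{g_i(\pi,p,b)}{1+G_{t,i}(p,b)}$: the novelty of $\pi$ at source $i$
- $c_t(\pi)=\sum_ic_{t,i}(\pi)$: the total novelty, which is nonincreasing in $t$
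- $B=2KL^2\tau$: a bound on the number of steps affected by delay

## 5 Proofs

For a function $F$ with values in $[0,1]$, the Cauchy–Schwarz and triangle inequalities give
$$|\mathbb E_PF-\mathbb E_QF|\le\sqrt2\,h(P,Q),\qquad \sqrt{\mathbb E_PF}\le\sqrt{\mathbb E_QF}+\sqrt2\,h(P,Q).\tag{2}$$

**Lemma 5.1.** *Let $e_i=h^2(p_i,p'_i)$ and $Z=\sum_in_ie_i$. For every plan $\pi$,*
$$\tfrac14\,\mathbb E^\pi_p\min\{1,Z\}\ \le\ h^2_\pi(p,p')\ \le\ 24\,\mathbb E^\pi_p\min\{1,Z\}.$$

*Proof.* By conditioning on the seed, we may assume that $\pi$ is deterministic. Let $P,P'$ be the two transcript laws and let $h=h(P,P')$.

At a probe of source $i$,
$$\sum_y\sqrt{p_i(y)p'_i(y)}\,\exp(e_i)=(1-e_i)\exp(e_i)\le1.$$
Backward induction on the decision tree gives $\sum\sqrt{PP'}\exp(Z)\le1$. Since $\sum\sqrt{PP'}=1-h^2$, it follows that $\sum\sqrt{PP'}\min\{1,Z\}\le h^2$. The left inequality now follows from $P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$.

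For the right inequality, cut the plan just before any probe that would raise the running value of $Z$ above $1/2$. Let $F=1$ if the plan is cut, and $F=Z$ otherwise. Then $a:=\mathbb E_PF\le2\,\mathbb E_P\min\{1,Z\}$.

Let $Q$ be the transcript law of the shortened plan when source $i$ has distribution $\sqrt{p_ip'_i}/(1-e_i)$. Only sources with $e_i\le1/2$ are probed. Each shortened transcript satisfies
$$\sqrt{PP'}=Q\prod_i(1-e_i)^{n_i}\ge Q\,(1-Z)\ge Q/2.$$
Summing over the uncut transcripts gives $1-h^2\ge1-\mathbb E_QF$. Hence, by Cauchy–Schwarz and (2),
$$h^2\le\mathbb E_QF\le2\sqrt{\mathbb E_PF\cdot\mathbb E_{P'}F}\le2\sqrt a\,(\sqrt a+\sqrt2\,h).$$
Therefore $h\le(2+\sqrt2)\sqrt a$, and $h^2\le12a$. □

**Lemma 5.2.** *Let $\bar\mu$ be the lift of $\mu$ with radius $b\in(0,1]$. Then $\bar\mu$ dominates every $\nu$ with $h^2(\nu,\mu)\le b$, and $h^2(\bar\mu,\mu)\le b\,(9+2\ln(1/b))$.*

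*Proof.* Put $\delta=\sqrt{2b}$. The function $\varphi_b$ is continuous and equals 1 when $1-u\le\delta^2$. Where it is below 1, its derivative is $1+\delta/\sqrt u$ for $u<1/2$, and $1-\delta/\sqrt{1-u}\ge0$ for $u>1/2$. So $\varphi_b$ is the distribution function of a law on $[0,1]$, with an atom of size at most $\delta^2$ at zero.

The map $w\mapsto\max\{y:\mu(Y\ge y)\ge w\}$ sends this law to $\bar\mu$ and sends the uniform law to $\mu$. In particular, $\bar\mu$ is a distribution.

Let $u$ and $u'$ be the probabilities of an upper tail under $\mu$ and $\nu$. Applying (2) to the tail and to its complement gives
$$u'\le u+\delta^2+2\delta\sqrt u,\qquad u'\le u+2\delta\sqrt{1-u}.$$
Thus $u'\le\varphi_b(u)$, which proves dominance.

The distance bound is trivial for $b>1/4$. Otherwise, data processing gives
$$2h^2(\bar\mu,\mu)\le\delta^2+\int_0^1\big(\sqrt{\varphi_b'(u)}-1\big)^2du.$$
We split the integral into three parts.

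- If $\varphi_b(u)=1$, then $\sqrt{1-u}\le(1+\sqrt2)\delta$. These points contribute at most $6\delta^2$.
- At the other points of $[0,\delta^2]$, the integrand is at most $\delta/\sqrt u$. They contribute at most $2\delta^2$.
- The remaining points lie in $[\delta^2,1-\delta^2]$, and the integrand there is at most $\delta^2/\min(u,1-u)$. They contribute at most $2\delta^2\ln(1/(2\delta^2))$.

Adding these bounds proves the claim. □

Together with Assumption 2.1, Lemma 5.2 gives the only two properties of step 2 that we use:

- **(O1)** $h^2(\bar p^j_{t,i},\hat p_{t,i})\le11L\,b^j_{t,i}$ for all $i$.
- **(O2)** If $h^2(p_i,\hat p_{t,i})\le b^j_{t,i}$ for all $i$, then $U(\sigma^j_t,\bar p^j_t)\ge\Phi(p)$.

**Lemma 5.3.** *For all $t$, $j$ and $\pi$:*

*(a) if $E_t\le2^j\beta$, then $z^j_t\ge\Phi(p)$;*

*(b) $|U(\pi,\hat p_t)-U(\pi,p)|\le C\sqrt{(1+E_t)\,c_t(\pi)}$;*

*(c) $z^j_t-U(\pi^j_t,p)\le C\sqrt{L(2^j\beta+E_t)\,c_t(\pi^j_t)}$.*

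*Proof.* Write $e_i=h^2(p_i,\hat p_{t,i})$ and $b_i=b^j_{t,i}$. Lemma 5.1, applied with each of the two models as the base, gives
$$G_{t,i}(p,e_i)\le4E_t,\qquad G_{t,i}(\hat p_t,e_i)\le4E_t.\tag{3}$$
Under any model, $G_{t,i}$ is nondecreasing in $b$, at most doubles when $b$ doubles, and is at most $HT2^{-L}\le1$ at $b=2^{-L}$. Step 1 therefore ensures that
$$\big(b_i=1\ \text{ or }\ G_{t,i}(\hat p_t,b_i)>4\cdot2^j\beta\big)\qquad\text{and}\qquad G_{t,i}(\hat p_t,b_i)\le12\cdot2^j\beta.\tag{4}$$
If $E_t\le2^j\beta$, then (3) and (4) force $e_i\le b_i$ for every $i$. Part (a) follows from (O2).

For $b\in[0,1]$, let $b^+$ be the smallest element of $\mathcal B$ that is at least $b$. Then $G_{t,i}(p,b^+)\le\max\{1,2G_{t,i}(p,b)\}$, so
$$g_i(\pi,p,b)\le g_i(\pi,p,b^+)\le\big(2+2G_{t,i}(p,b)\big)\,c_{t,i}(\pi).\tag{5}$$
By Lemma 5.1, (3) and (5),
$$h^2_\pi(p,\hat p_t)\le24\sum_ig_i(\pi,p,e_i)\le24(2+8E_t)\,c_t(\pi).$$
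With (2), this proves (b).

Next, the second inequality in (2) and the bound (4) give
$$G_{t,i}(p,b_i)\le2G_{t,i}(\hat p_t,b_i)+4E_t\le24\cdot2^j\beta+4E_t.$$
By (O1) and the triangle inequality, $h^2(p_i,\bar p^j_{t,i})\le2e_i+22Lb_i$. Lemma 5.1 and (5) now yield
$$h^2_\pi(p,\bar p^j_t)\le24\sum_i\big[2g_i(\pi,p,e_i)+22L\,g_i(\pi,p,b_i)\big]\le CL(2^j\beta+E_t)\,c_t(\pi).$$
The score $z^j_t$ is the value of $\pi^j_t$ under either $\bar p^j_t$ or $\hat p_t$. In the first case, (c) follows from this bound and (2). In the second, it follows from (b). □

**Lemma 5.4.** *There is a set $\mathcal T$ containing all but at most $B$ of the steps $1,\dots,T$ such that $\sum_{t\in\mathcal T}c_t(\rho_t)\le4KL^2$.*

*Proof.* For a pair $(i,b)$, let $a_t=1+\sum_{s\le t}g_i(\rho_s,p,b)$, with $a_t=1$ for $t\le0$. Then $1+G_{t,i}(p,b)=a_{t-\tau}$. Let $\mathcal T$ consist of the steps at which $a_t\le2a_{t-\tau}$ for every pair.

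Telescoping gives
$$\sum_{t\le T}\log_2(a_t/a_{t-\tau})\le\tau\log_2(T+1)\le\tau L,$$
so each pair excludes at most $\tau L$ steps. For $t\in\mathcal T$,
$$\frac{a_t-a_{t-1}}{a_{t-\tau}}\le2\,\frac{a_t-a_{t-1}}{a_t}\le2\ln\frac{a_t}{a_{t-1}},$$
so each pair contributes at most $2L$ to the sum. There are $K(L+1)\le2KL$ pairs. □

**Lemma 5.5.** *For every model $p$ and every sequence of estimates,*
$$\sum_{t=1}^T\big[\Phi(p)-U(\rho_t,p)\big]\le10KL^2\tau+CL^2\sum_{t=1}^T\sqrt{\frac K{\beta t}}\,\big(\beta+E_t+\bar E_t\big).$$

*Proof.* Each step costs at most 1. The steps with $t<4B$ or $t\notin\mathcal T$ therefore cost at most $5B=10KL^2\tau$. For any other step, the inequality $z^j_t\ge y_t$ gives
$$\Phi(p)-U(\rho_t,p)\le\big[\Phi(p)-y_t\big]+\sum_j\lambda_j\big[z^j_t-U(\pi^j_t,p)\big].\tag{6}$$

*The cost of optimism.* Note that $\sum_j\lambda_j2^j\le L+1$. By Lemma 5.3(c), Cauchy–Schwarz and Lemma 5.4, the second terms of (6) sum to at most
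$$C\sqrt{L\sum_{t\le T}\big((L+1)\beta+E_t\big)}\ \sqrt{\sum_{t\in\mathcal T}c_t(\rho_t)}\ \le\ CL^2\sqrt{K\sum_{t\le T}(\beta+E_t)}.$$
The last sum is at least $\beta T$. The expression is therefore at most $CL^2\sum_t\sqrt{K/(\beta t)}\,(\beta+E_t)$.

*The value of the stored plans.* Fix $t\ge4B$. Let $j$ be the smallest level with $2^j\beta\ge\max\{E_t,2\bar E_t\}$. It exists because all errors are at most $T$ and $2^L\ge2T$. By minimality,
$$2^j\beta\le\beta+2E_t+4\bar E_t.\tag{7}$$

At least $t/2$ of the steps $s\le t$ satisfy $E_s\le2\bar E_t\le2^j\beta$. At least $t/4$ of these lie in $\mathcal T$. By Lemma 5.4, one such step $s$ has $c_s(\rho_s)\le16KL^2/t$. The plan $\pi=\pi^j_s$ then satisfies
$$c_t(\pi)\le c_s(\pi)\le c_s(\rho_s)/\lambda_j\le2^{j+5}KL^2/t.$$

Apply Lemma 5.3(a) and (c) at step $s$, and then Lemma 5.3(b) at step $t$:
$$\Phi(p)\le z^j_s\le U(\pi,p)+C\sqrt{L\,2^j\beta\,c_s(\pi)}\le U(\pi,\hat p_t)+CL^{3/2}\,2^j\beta\sqrt{\frac K{\beta t}}.$$
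The plan $\pi$ is among those compared in step 3 at time $t$, so $U(\pi,\hat p_t)\le y_t$. Substituting (7) bounds the first term of (6) as required. □

**Proof of Theorem 3.1.** The predictors $f_1,\dots,f_t$ are independent of $x_t$. We may therefore replace $x_t$ in the $t$-th regret term by a single copy $X$ that is independent of the whole run:
$$\mathrm{Reg}(T)=\mathbb E\sum_t\big[\Phi_X(f^*(X))-U_X(\rho_t(X),f^*(X))\big].$$
Apply Lemma 5.5 with $p=f^*(X)$ and $\hat p_t=f_t(X)$. By (1), both $E_t$ and $\bar E_t$ have expectation at most $\beta$. The regret bound follows from $\sum_tt^{-1/2}\le2\sqrt T$.

It remains to verify (1). Let $\ell_s(f)$ be the likelihood ratio of user $s$'s transcript under $f$ against $f^*$. Put $d_s(f)=\mathbb E_Xh^2_{\rho_s(X)}(f^*(X),f(X))$. Given the complete history before user $s$, the mean of $\sqrt{\ell_s(f)}$ is $1-d_s(f)$. Hence
$$\mathbb E\sum_{f\in\mathcal F}\ \prod_{s\le t-\tau}\sqrt{\ell_s(f)}\,\exp(d_s(f))\le|\mathcal F|.$$
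Keep only the term $f=f_t$, for which $\prod_s\sqrt{\ell_s(f_t)}\ge\exp(-1)$. Jensen's inequality gives $\mathbb E\sum_sd_s(f_t)\le1+\ln|\mathcal F|$. □

**Remark 5.6 (simulation).** Suppose that each expectation in Algorithm 1 is computed to within $1/T$. Each $G_{t,i}$ then changes by at most $1\le\beta$, so (4) still holds. The errors in the scores add only a constant to Lemma 5.5.

By Hoeffding's inequality, $O(T^2\log(2KHT))$ fresh simulations per expectation achieve this accuracy throughout a run, except with probability $1/T$. Treating each user's simulation seeds as part of her features leaves the proof above intact. A randomized solver that fails with probability at most $1/(LT^2)$ is handled in the same way.

**Proof of Theorem 3.2.** Let $\mu_t(f)\propto\prod_{s<t}\sqrt{\ell_s(f)}$. These weights can be computed without knowing $f^*$.

For each source $i$, consider Hellinger balls centered at the distributions $f_i(x_t)$, $f\in\mathcal F$. Let $\hat p_i$ be the center of a smallest closed ball with $\mu_t$-mass above $1/2$. Run Algorithm 1 for $T$ steps with $\beta=768\ln|\mathcal F|$ and every estimate equal to $\hat p$. Draw user $t$'s plan from the average $\bar\rho$ of the resulting distributions. Put $d_t=h^2_{\bar\rho}(f^*(x_t),\hat p)$.

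All errors in this run are at most $Td_t$. Divide Lemma 5.5 by $T$ and sum over users to obtain
$$\mathrm{Reg}(T)\le10KL^2+CL^2\sqrt{KT/\beta}\,\Big(\beta+\mathbb E\sum_td_t\Big).$$
The theorem is trivial if $K>T$, so it suffices to show that $\mathbb E\sum_td_t\le\beta$.

Let $r_i$ be the smallest radius of a ball around $f^*_i(x_t)$ with mass above $1/2$. This ball meets the chosen ball, whose radius is at most $r_i$. Thus $h(\hat p_i,f^*_i(x_t))\le2r_i$. By minimality, the event $A_i=\{f:h(f_i(x_t),f^*_i(x_t))\ge r_i\}$ has mass at least $1/2$.

For $a_i\ge0$, not all zero, concavity gives
$$\min\Big\{1,\sum_ia_i\mathbf 1_{A_i}\Big\}\ge\frac{\sum_ia_i\mathbf 1_{A_i}}{\sum_ia_i}\,\min\Big\{1,\sum_ia_i\Big\}.$$
Take $a_i=n_ir_i^2$, and let $Z(\cdot)$ be the variable of Lemma 5.1 relative to the true model. For every transcript,
$$\mathbb E_{f\sim\mu_t}\min\{1,Z(f)\}\ge\tfrac18\min\{1,Z(\hat p)\}.$$
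The two inequalities of Lemma 5.1 then give
$$d_t\le768\,\mathbb E_{f\sim\mu_t}h^2_{\bar\rho}(f^*(x_t),f(x_t)).$$

Finally, let $W_t=\sum_f\prod_{s<t}\sqrt{\ell_s(f)}$. The conditional mean of $W_{t+1}/W_t$ is at most $1-d_t/768$. Since $W_1=|\mathcal F|$ and $W_{T+1}\ge1$, taking logarithms and summing gives $\mathbb E\sum_td_t\le768\ln|\mathcal F|$. □

**Proof of Corollary 3.3.** For each $m$, the cascade dynamic program finds an optimal list in polynomial time [1, 20]. Maximizing over $m$ gives an exact solver. We check that the optimum is monotone, which is the property behind Lemma 3.2 of [1].

Fix $m$ and a list, and index its messages by position. Let $v'\ge v$ and $q'\ge q=q(m)$. Let $V_k$ be the value of the suffix starting at position $k$ under $(v,q)$. Let $V'_k$ be the best value of a sublist of that suffix under $(v',q')$. Then $V_{m+1}=V'_{m+1}=0$, and
$$V'_k=\max\big\{V'_{k+1},\ v'_kR_k+(1-v'_k)q'V'_{k+1}\big\}.$$

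Assume $V'_{k+1}\ge V_{k+1}$, so that $V_k\le v_kR_k+(1-v_k)q'V'_{k+1}$. If $R_k\ge q'V'_{k+1}$, the second option in the maximum is at least $V_k$. Otherwise the first option is. By induction, $V'_1\ge V_1$. Appending unused messages restores the length to $m$ without lowering the value. Hence Assumption 2.1 holds, and Theorem 3.1 applies with $K\le2N$.

In the logistic case, maximize the concave log-likelihood over the permitted coefficients. Round each coefficient vector to a fixed grid, moving it by at most $1/(HT)$. The log-likelihood of one probe is 1-Lipschitz in the coefficients, so the total falls by at most 1. The grid has logarithmic size $O(d\log(2+dWMT))$, and Theorem 3.1 applies again. □

**Proof of Corollary 3.4.** Use one source for each triple of step, state and action, with the reward and next state as its outcome. Then $K=SAH$. Divide total rewards by $H$, and let $\Phi$ be the optimal value.

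Replace step 2 by backward induction. At each source, choose the distribution within squared Hellinger distance $b^j_{t,i}$ of $\hat p_{t,i}$ that maximizes expected reward plus continuation value. This is a convex program. Then choose the best action at each state.

Each source belongs to one step only. The procedure therefore defines a single model and a plan whose value is maximal over all plans and all models in the product of the balls. So (O1) and (O2) hold, and the proof of Theorem 3.1 applies. Multiply its bound by $H$. The additive term is absorbed because $\min\{T,K\}\le\sqrt{KT}$. □

**Proof of Theorem 3.5.** (a) Let the features be uniform on $n$ types. A plan probes one of $K$ Bernoulli sources and earns its outcome. The frequency model with $q\equiv0$ and $R\equiv1$ is equivalent to this problem. For each type, one uniformly chosen source has mean $\frac12+\varepsilon$ and the others have mean $\frac12$, where $\varepsilon=\frac18\min\{1,\sqrt{nK/T}\}$.

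Fix a type and the good sources of the other types. Let $P_i$ be the law of the run when source $i$ is good for this type, and $P_0$ the law when none is. Then $\sum_i\mathrm{KL}(P_0\|P_i)\le4\varepsilon^2T/n$.

Let $I$ be the source that the algorithm would choose at time $t$ for this type. By Pinsker's inequality,
$$\frac1K\sum_iP_i(I=i)\le\frac1K+\sqrt{\frac{2\varepsilon^2T}{nK}}<\frac34.$$
Each user therefore costs at least $\varepsilon/4$ on average.

(b) Form $n=\lfloor K/2\rfloor$ pairs of Bernoulli sources. A plan probes one source from each pair in order, stops at the first zero, and earns 1 if it sees no zero. The optimum is the product of the larger means in the pairs, so it is monotone. In the true model, a uniform secret bit determines which source of each pair always returns 1. The other source always returns 0.

Delay every transcript by exactly $\tau$, and divide the users into blocks of length $\tau$. No plan can depend on a transcript from its own block. Given all earlier blocks, a prefix of the secret is known and the remaining bits are uniform.

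A plan reveals more than $r$ new bits only if it guesses the next $r$ correctly. The expected number of bits revealed by a block is thus at most
$$\sum_{r\ge0}\min\{1,\tau2^{-r}\}\le\log_2\tau+3.$$
By Markov's inequality, with probability at least $1/2$, no reward is earned in the first $\lfloor n/(2\log_2\tau+6)\rfloor$ blocks. In addition, each user in the first block costs at least $1/2$ on average. These two bounds give the claim.

(c) Draw $w$ uniformly from $\{0,1\}^K$, and let source $i$ always return $w_i$. There are two plans. One probes nothing and earns $1/2$. The other probes every source and earns 1 exactly when the outcome vector is $w$. The solver returns the second plan only if its input gives $w$ probability above $1/2$.

Each input does this for at most one vector. Until the second plan is returned, everything the algorithm sees is independent of $w$. With probability at least $1-Q2^{-K}$, it never obtains that plan and loses $1/2$ on every user. □
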